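# Node Feature Kernels Close the Gap Between Graph Convolutional Networks and Bayes-Optimal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

On a noisy graph, a Graph Convolutional Network (GCN) can do worse than a classifier that ignores the graph. Adding a node feature kernel to the adjacency matrix has been proposed as a remedy. We determine the exact size of this failure, and of the repair, in the contextual stochastic block model.

First, we compute the best accuracy of a GCN of any given depth, over all Lipschitz update maps and all widths up to a power of the degree. It obeys a scalar recursion in which the node features enter only once on directed graphs, and only at every second layer on undirected graphs. The resulting loss persists at all depths.

Second, we prove that on undirected graphs one explicit sum of the adjacency matrix and the linear kernel, used in every layer, lets a deep GCN approach the Bayes-optimal accuracy. When the class mean is only partly known, this is strictly more than skip connections can achieve. On sparse graphs, a kernel restricted to the edges is worth exactly as much as skip connections.

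## 1 INTRODUCTION

A Graph Convolutional Network (Kipf and Welling, 2017) alternates between summing node states over the graph and updating each sum separately. A node's own features therefore reach the output only through the graph. This raises the question of how much of them survives when the graph is unreliable.

Seddik et al. (2022) studied this question for a one-layer GCN with random weights. They showed that the leading eigenvector of its linearised Gram matrix is uninformative when the graph is random. From this they formed two hypotheses: message passing over a noisy graph dilutes or erases the feature information, and adding a node feature kernel to the operator repairs the damage. Their experiments support both. It remained open whether better weights, more channels or more layers could avoid the loss, and how much the kernel can recover.

We answer these questions by optimising over the whole network. There are three main findings.

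**(i)** The best accuracy at depth $L$ is $\Phi(\sqrt{s_L})$, where $\Phi$ is the normal distribution function and
$$s_t=\lambda^2F(s_{t-1})+\gamma_0\,\mathbf 1\{t\in\mathcal R\}.$$
Here $\lambda$ measures the graph signal, $\gamma_0$ measures the learned feature signal, and $F$ is explicit. The set $\mathcal R$ is $\{0\}$ on directed graphs and consists of the even integers on undirected graphs. A random graph thus erases the features if it is directed or the depth is odd. At even depth on an undirected graph, the erasure hypothesis is false.

**(ii)** On undirected graphs, a deep GCN with a suitably weighted kernel asymptotically matches the best estimator of any kind. It needs no skip connections, and it outperforms every network that has them but lacks the kernel.

**(iii)** Restricting the kernel to the edges of a sparse graph removes exactly this last advantage.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Supplementary Material.

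## 2 RELATED WORK

*GCNs on the contextual block model.* The model we use is due to Deshpande et al. (2018). Its sharpest analyses of GCNs concern linear networks and use the replica method (Shi et al., 2024; Duranthon and Zdeborová, 2025). The latter paper finds that deep linear networks with tuned skip connections come close to the Bayes limit. Vinas and Amini (2024) give rates for polynomial graph filters. Baranwal et al. (2023) and Baranwal (2026) study particular message passing rules on sparse graphs. Laha et al. (2026) separate attention from convolution in a regression model with random extra edges. None of these works determines the optimum over nonlinear GCNs.

*Optimal iterative algorithms.* Celentano et al. (2020) and Montanari and Wu (2022) prove that approximate message passing (AMP) is optimal among first-order methods. Such methods remember all their iterates, so they correspond to networks with skip connections. That case of Theorem 1 is essentially their result, and we include it as a benchmark. The new cases are the memoryless ones.

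Ma and Nandy (2023) found the Bayes limit of the unsupervised contextual model, using two coupled AMP iterations that access the graph and the features separately; see also Duranthon and Zdeborová (2023). Weighted sums of the adjacency and Gram matrices were used in spectral methods to reach the weak and exact recovery thresholds (Deshpande et al., 2018; Abbe et al., 2022). We show that one such sum suffices for the optimal accuracy, even in a network without memory.

*Sources of the proof ideas.* Our leave-one-out expansion is a form of the cavity method; Bayati and Montanari (2011) and Han (2024) give related rigorous descriptions of iterative algorithms. The decoupling of even and odd times is familiar from the parallel dynamics of spin glasses (Gardner et al., 1987). Backtracking in graph networks is discussed by Park et al. (2023). Our memory construction uses hashing in the spirit of Charikar et al. (2002) and random node features (Sato et al., 2021). Our Bayes bound adapts the area argument of Deshpande et al. (2017).

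## 3 ANALYSIS OF THE OPTIMAL GCN

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $G$ for a standard Gaussian variable or vector. A *GCN of depth $L$ with operator $S\in\mathbb R^{n\times n}$* computes
$$h_i^0=f_0(x_i),\qquad z_i^t=\sum_{j=1}^nS_{ij}h_j^{t-1},\qquad h_i^t=f_t(z_i^t),\qquad 1\le t\le L,\tag{1}$$
and outputs the scalar $h_i^L$. In a *network with skip connections*, the update is instead $h_i^t=f_t(h_i^0,z_i^1,\dots,z_i^t)$. This includes residual and jumping knowledge connections.

**Assumption 1 (Node features).** The labels $y_i$ are independent uniform signs. The rows of $X\in\mathbb R^{n\times p}$ are $x_i=(y_i\mu+\xi_i)/\sqrt p$, with independent $\xi_i\sim\mathcal N(0,I_p)$. The class mean has $\mu_1=\sqrt{\gamma_0}$ and independent coordinates $\mu_2,\dots,\mu_p\sim\mathcal N(0,\gamma_1/p)$, where $\gamma_0>0$ and $\gamma_1\ge0$.

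Thus $\gamma_0$ is the part of the feature signal that the weights know, and $\gamma_1$ is the part they do not. For example, let $\mu\sim\mathcal N(0,\gamma I_p/p)$ and train on an independent graph with $ap$ nodes, all labelled. Up to a rotation and a vanishing fluctuation of $\mu_1$, the posterior of $\mu$ has the above form, with $\gamma_1=\gamma/(1+a\gamma)$ and $\gamma_0=\gamma-\gamma_1$.

**Assumption 2 (Graph structure).** Let $\pi\in(0,1)$, $d=n\pi(1-\pi)$ and $A_{ii}=1$. Given $y$, the pairs $(A_{ij},A_{ji})$, $i<j$, are independent of each other and of $(X,\mu)$. Each entry is Bernoulli with parameter $\pi+\lambda\sqrt d\,y_iy_j/n$. With probability $\rho$ the two entries of a pair come from the same draw, and otherwise they are drawn independently. We set
$$\tilde A=(A-\pi\mathbf 1\mathbf 1^\top)/\sqrt d .$$

The graph is undirected for $\rho=1$ and directed for $\rho=0$. Up to scale, $\tilde A$ is the centred operator of Seddik et al. (2022). Random edge insertions and deletions shrink $|\lambda|$, and $\lambda=0$ is a completely random graph.

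**Assumption 3 (Growth rate).** As $n\to\infty$, we have $p/n\to c\in(0,\infty)$ and $d/\log n\to\infty$, while $\lambda,\rho,\gamma_0,\gamma_1$ and $L$ are fixed.

**Assumption 4 (Regularity of the network).** The maps $f_t$ are deterministic and may depend on $n$. All widths are at most $k$, where $k^4/d\to0$. For some $B$ independent of $n$, we have $\mathbb E\|f_0(x_i)\|^4\le B$, and each $f_t$ with $t\ge1$ is $B$-Lipschitz with $\|f_t(0)\|\le B$.

These assumptions are in force throughout. We study
$$\mathrm{Acc}_L(S)=\sup\ \limsup_{n\to\infty}\ \mathbb P\big(y_1h_1^L\ge1\big),$$
where the supremum is over all GCNs satisfying Assumption 4. Since $B$ is arbitrary, every fixed positive margin gives the same value. Some margin is needed, because otherwise a rescaling would make the Lipschitz condition vacuous. Depth $L=0$ corresponds to a Multi-Layer Perceptron (MLP) on the features.

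### 3.1 Accuracy of the Best GCN

Let $F(s)=\mathbb E\tanh(s+\sqrt s\,G)$.

**Theorem 1.** *Let $\mathcal R=\{0\}$ if $\rho=0$, and $\mathcal R=\{0,2,4,\dots\}$ if $\rho>0$. Define*
$$s_0=\gamma_0,\qquad s_t=\lambda^2F(s_{t-1})+\gamma_0\mathbf 1\{t\in\mathcal R\}.\tag{2}$$
*Then $\mathrm{Acc}_L(\tilde A)=\Phi(\sqrt{s_L})$ for every $L\ge0$. For networks with skip connections, the same formula holds for every $\rho$ with $\mathcal R=\{0,1,2,\dots\}$. In each case the supremum is approached by networks whose width does not depend on $n$.*

*Sketch of proof.* A node receives a Gaussian field from the rest of the graph, plus an echo of its own earlier messages. There is no echo when $\rho=0$, and otherwise it returns only after an even number of layers. This limits what a node can know and gives the upper bound.

For the converse, each node writes its state into one of many groups of channels, selected by a hash. Two layers later the echo sits in that group, while the interference is spread over all groups. Soft thresholding then recovers the state, which is enough memory to run AMP. See Sections C and E. ∎

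The best MLP has accuracy $\Phi(\sqrt{\gamma_0})$. Let $\bar s$ be the solution of $\bar s=\gamma_0+\lambda^2F(\bar s)$, so that $\Phi(\sqrt{\bar s})$ is the limit for deep networks with skip connections.

**Corollary 2.**

1. *Let $\lambda=0$ and $L\ge1$. If $\rho=0$ or $L$ is odd, no GCN beats guessing. Otherwise the best GCN matches the best MLP.*
2. *Let $\rho=0$ and $L\ge1$. The best GCN is worse than the best MLP if and only if $\lambda^2<\gamma_0/F(\gamma_0)$. As $L\to\infty$, $s_L$ tends to the largest solution of $s=\lambda^2F(s)$, which does not depend on the features.*
3. *Let $\rho>0$. The best GCN is worse than the best MLP at every odd depth if and only if $\lambda^2F(\gamma_0+\lambda^2F(\gamma_0))\le\gamma_0$. If $\lambda\ne0$, then $\sup_Ls_L<\bar s$.*

*Proof.* We use the properties of $F$ listed in (A1) of the supplement. Part 1 is immediate, so assume $\lambda\neq0$. For part 2, iterate the increasing concave map $\lambda^2F$ from $\gamma_0$.

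For part 3, the odd terms are the iterates from $0$ of $s\mapsto\lambda^2F(\gamma_0+\lambda^2F(s))$. They increase strictly to its unique fixed point, which is at most $\gamma_0$ exactly under the stated condition. Finally, $s_t\le\bar s$ by induction. So the odd terms are at most $\bar s-\gamma_0$, and the even terms are at most $\gamma_0+\lambda^2F(\bar s-\gamma_0)<\bar s$. ∎

### 3.2 Bayes-Optimality through Node Feature Kernels

Let $K=XX^\top$ be the linear kernel, and put
$$b=\frac{c\gamma_1}{c+\gamma_1},\qquad S_*=\lambda\tilde A+bK,\qquad \psi(q)=\lambda^2q+\frac{\gamma_1^2q}{c+\gamma_1q}.$$
Let $s_*$ be the unique solution of $s=\gamma_0+\psi(F(s))$.

**Theorem 3.** *Let $\gamma_1>0$.*

*(a) For every $\lambda$ and $\rho$, $\ \liminf_{L\to\infty}\mathrm{Acc}_L(S_*)\ge\Phi(\sqrt{s_*})$.*

*(b) If $\rho=1$, every estimator $\hat y(A,X)$ satisfies $\limsup_n\frac1n\sum_i\mathbb P(\hat y_i=y_i)\le\Phi(\sqrt{s_*})$.*

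*Sketch of proof.* The diagonal of $K$ returns an echo after one layer, so hashing gives the GCN full memory. However, the network sees only the sum of the graph and kernel messages, whereas the usual optimal algorithm treats them separately. We let each node send its posterior mean given all the sums it has received. In a suitable Hilbert space, the resulting statistics are increasing orthogonal projections of a fixed vector. For the weight $b$, a contraction identifies their limit with the statistic that separate access would give. See Sections F and G. ∎

**Corollary 4.** *Let $\rho=1$, $\lambda\ne0$ and $\gamma_1>0$. Then*
$$\underbrace{\sup_L\mathrm{Acc}_L(\tilde A)}_{\text{GCN}}\ <\ \underbrace{\Phi(\sqrt{\bar s})}_{\text{skip connections}}\ <\ \underbrace{\lim_{L\to\infty}\mathrm{Acc}_L(S_*)}_{\text{GCN with kernel}}\ =\ \underbrace{\Phi(\sqrt{s_*})}_{\text{Bayes}}.$$
*If $\lambda^2\le1<\lambda^2+\gamma_1^2/c$ and $\gamma_0\to0$, the first two quantities tend to $1/2$, while the last two stay bounded away from $1/2$.*

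*Proof.* The chain follows from Corollary 2, Theorem 3 and $\psi(q)>\lambda^2q$ for $q>0$. If $\lambda^2\le1$, then $F(s)<s$ gives $\bar s\to0$. On the other hand, $\psi\circ F$ has slope $\lambda^2+\gamma_1^2/c>1$ at zero, so $s_*$ is bounded below uniformly in $\gamma_0$. ∎

### 3.3 Untuned and Sparsified Kernels

In practice the kernel weight is fixed without knowing the noise level, and the kernel is kept only on the edges. Write $\circ$ for the entrywise product.

**Theorem 5.** *Fix any $\beta\ne0$, $\lambda$, $\rho$ and $L$.*

*(a) $\mathrm{Acc}_L(\tilde A+\beta K)\ge\Phi(\sqrt{\gamma_0})$.*

*(b) If $\pi\to0$, then $\mathrm{Acc}_L(\tilde A+\beta K\circ A)$ equals the value of Theorem 1 for networks with skip connections.*

The proof is in Section H. Any nonzero kernel weight therefore lets the GCN match the MLP, and sparsification discards exactly the second term of $\psi$. This agrees qualitatively with the experiments of Seddik et al. (2022), in which a sparsified, degree-normalised kernel performs comparably to a residual architecture.

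**Remark 1 (Scope).** The upper bounds for networks concern weights chosen independently of the test graph. They do not cover widths proportional to $n$, or networks that amplify the self-loop of $\tilde A$, which has size at most $d^{-1/2}$, through unbounded Lipschitz constants. Theorem 3(b) has no such restrictions. The lower bounds show that good networks exist; they do not show that gradient descent finds them.

## 4 CONCLUSION

The loss of feature information in a GCN is a property of the architecture. A node can use its own features only at the layers where the operator returns its messages to it, and recursion (2) gives the exact cost. A node feature kernel helps in two ways. Its diagonal returns messages at every layer, and its off-diagonal part supplies the feature signal that training missed. With the right weight, these two effects together reach the Bayes limit.

---

# Supplementary Material

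## A BACKGROUND

Constants $C$ do not depend on $n$, and "whp" means with probability tending to one. Errors in arrays with one row per node are measured in Frobenius norm. We write $\bar x$ and $\zeta$ for the first and last columns of $\sqrt p\,X$, and $X_\circ$ for $X$ without its first and last columns.

**(A1) The scalar channel.** Suppose we observe $o=sy+\sqrt s\,G$ for a uniform sign $y$; we call $s$ the signal-to-noise ratio (SNR). The posterior mean is $\tanh o$, and $\mathbb E[y\tanh o]=\mathbb E\tanh^2o=F(s)$. The best accuracy is $\Phi(\sqrt s)$. The SNRs of conditionally independent Gaussian observations add.

The function $F$ is smooth, increasing and concave (Deshpande et al., 2017), and $s/(1+s)\le F(s)<s$ for $s>0$. The derivative of mutual information in the SNR is half the minimum mean squared error, also for a vector of labels and in the presence of other data (Guo et al., 2005).

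A bounded, nondecreasing, concave map of $[0,\infty)$ that is positive at zero has a unique fixed point. This point attracts every orbit, and the slope there is less than one.

**(A2) Norms** (Bandeira and van Handel, 2016). Let an $n\times n$ matrix have independent centred entries bounded by $\sigma_*$, with row and column sums of variances at most $\sigma^2$. Then its norm is whp at most $C(\sigma+\sigma_*\sqrt{\log n})$.

Given $y$, an off-diagonal entry of $\tilde A$ has mean $\lambda y_iy_j/n$, variance $(1+o(1))/n$, and covariance $(\rho+o(1))/n$ with $\tilde A_{ji}$. All entries are bounded by $d^{-1/2}$. Applying the norm bound to the two triangles gives $\|\tilde A\|\le C$ whp. Also $\|X\|\le C$ whp. Bernstein's inequality and a union bound give the following estimates, uniformly over entries:
$$(\tilde A^2-\rho I)_{ij}=o_P(1),\quad(\tilde A\tilde A^\top-I)_{ij}=o_P(1),\quad(\tilde Ay)_i=O_P(\log n),\quad(K-I)_{ij}=O_P\Big(\frac{\log n}{\sqrt n}\Big).$$

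**(A3) Entropy contraction.** Suppose $(\mu',x')$ consists of i.i.d. bivariate Gaussian pairs with squared correlation $\eta$, and $U$ is conditionally independent of $\mu'$ given $x'$. Then $I(\mu';U)\le\eta\,I(x';U)$. This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup (Gross, 1975), applied to the law of $x'$ given $U$.

**(A4) Decoupling** (Chen et al., 2015, Theorem 1). If a Gaussian vector $\eta$ has covariance $\Sigma\preceq C_0\,\mathrm{diag}(\Sigma)$, then for all measurable $\varphi_j\ge0$,
$$\mathbb E\prod_j\varphi_j(\eta_j)\le\prod_j\big(\mathbb E\varphi_j(\eta_j)^{C_0}\big)^{1/C_0}.$$

**(A5) Fourth moments.** For independent centred scalars $\xi_j$ and fixed vectors $v_j$, direct expansion gives
$$\mathbb E\Big\|\sum_j\xi_jv_j\Big\|^4\le3\Big(\sum_j\mathbb E\xi_j^2\,\|v_j\|^2\Big)^2+\sum_j\mathbb E\xi_j^4\,\|v_j\|^4.$$

## B A LEAVE-ONE-OUT EXPANSION

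Split $\mathbb R^\kappa$ into a fixed number of blocks. A map $\phi:\mathbb R^\kappa\to\mathbb R^\kappa$ is *causal* if each output block depends only on strictly earlier input blocks. For causal maps $\phi_1,\dots,\phi_N$ and a matrix $M\in\mathbb R^{N\times N}$, consider the system
$$z_j=\sum_mM_{jm}u_m,\qquad u_j=\phi_j(z_j).$$
It is solved block by block. We identify $M$ with $M\otimes I_\kappa$.

If $\|M\|$ and the Lipschitz constants are bounded, the system is *stable*: adding a perturbation to the first equation changes block $t$ of $z$ by at most $C$ times the norm of the first $t$ blocks of the perturbation.

We assume the following, conditionally on a σ-field that determines the maps and some weights $\omega_j\ge0$.

- The pairs $(M_{jm},M_{mj})$, $j<m$, are independent.
- An off-diagonal entry $M_{jm}$ has mean at most $\omega_j\omega_m/N$ in absolute value, variance at most $C/N$, and fourth central moment at most $C/(Nd)$.
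- $|M_{jj}|\le Cd^{-1/2}$, and $\|M\|\le C$ whp.
- $\|D\phi_j\|\le C$ and $\|D^2\phi_j\|\le C\sqrt\kappa$, where $\kappa^4=o(d)$ and $d\le N$.
- $N^{-1}\sum_j(\omega_j^4+\|\phi_j(0)\|^4)=O_P(1)$.

Let $D$ be block diagonal with blocks $D_j=D\phi_j(z_j)$, and let $R=D(I-MD)^{-1}$. By causality, all such inverses are Neumann series with boundedly many terms, so their norms are whp bounded. Choose a node $i$ uniformly at random, and use primes for the system with $i$ deleted. Put
$$g_i=\sum_{j\ne i}M_{ij}u_j',\qquad\Gamma_i=\sum_{j\ne i}\mathrm{Cov}(M_{ij},M_{ji})\,R'_{jj}.$$

**Lemma 6.**

*(a) The averages over $j$ of $\|z_j\|^4$, $\|u_j\|^4$ and $\|u'_j\|^4$ are $O_P(1)$. So are $\|z_{-i}-z'\|$ and $\|u_{-i}-u'\|$.*

*(b) $z_i=g_i+\Gamma_iu_i+o_P(1)$.*

*(c) $R_{ii}=D_i(I-\Gamma_iD_i)^{-1}+o_P(1)$, and $N^{-1}\sum_{j\ne i}\|R_{jj}-R'_{jj}\|=o_P(1)$.*

*Proof.* Conditional moments below are taken over row and column $i$, on the event $\|M'\|\le C$.

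(a) Deleting $i$ removes the perturbation $(M_{ji}u_i)_j$. By stability, block $t$ of $u_{-i}-u'$ has norm at most $C\|u_i^{<t}\|$. Hence
$$\|z_i^t\|\le\|g_i^t\|+C\|u_i^{\le t}\|.\tag{3}$$
Suppose that the average of $\|u_j^{\le t}\|^4$ is $O_P(1)$, as it is for $t=1$. Then $Y_i=N^{-1}\sum_j\|u_j'^{\,t}\|^4$ satisfies $\max_iY_i=O_P(1)$.

The conditional mean of $g_i^t$ has fourth power of its norm at most $\omega_i^4(N^{-1}\sum_j\omega_j^2)^2Y_i$. By (A5), its centred part has conditional fourth moment at most $CY_i$. Insert the indicator that $Y_i$ is below a large constant and apply Markov's inequality. This shows that the average of $\|g_i^t\|^4$ is $O_P(1)$.

By (3), the same holds for $z^t$, and hence for $u^{t+1}$. This completes the induction. In particular $\|u_i\|=O_P(1)$, which gives the remaining claims by stability.

(b) Let $T=(I-M'D')^{-1}$, $V_m=\sum_{j\ne i}T_{mj}M_{ji}$ and $\delta_m=V_mu_i$. Since $\sum_j\|T_{mj}\|_F^2\le C\kappa$, (A5) gives
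$$\sum_m\mathbb E\|V_m-\mathbb EV_m\|_F^4\le C\kappa^2/d.$$
Also $\sum_m\|\mathbb EV_m\|_F^2=O_P(\kappa/N)$. Therefore $\sum_m\|\delta_m\|^4=O_P(\kappa^2/d)$.

By construction, $\delta=M'D'\delta+(M_{ji}u_i)_j$. Taylor's formula shows that $z'+\delta$ solves the equation for $z_{-i}$ up to an error $O_P(\kappa^{3/2}d^{-1/2})$. By stability,
$$z_{-i}=z'+\delta+O_P(\kappa^{3/2}d^{-1/2}),\qquad u_{-i}=u'+D'\delta+O_P(\kappa^{3/2}d^{-1/2}).\tag{4}$$
Thus $z_i=g_i+Qu_i+o_P(1)$, where $Q=\sum_{j,m\ne i}M_{ij}R'_{jm}M_{mi}$.

Centring the entries of $M$ changes $Q$ by $O_P(N^{-1/2})$. After centring, $Q$ has mean $\Gamma_i$, and its variance in Frobenius norm is at most
$$CN^{-2}\|R'\|_F^2+\frac C{Nd}\sum_j\|R'_{jj}\|_F^2\le\frac{C\kappa}d.$$
So $Q=\Gamma_i+o_P(1)$, which proves (b).

(c) By (4),
$$\|D_{-i}-D'\|\le C\sqrt\kappa\,\max_m\|z_m-z'_m\|=O_P(\kappa d^{-1/4}+\kappa^2d^{-1/2})=o_P(1).$$
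Hence $\hat R=D_{-i}(I-M'D_{-i})^{-1}$ equals $R'+o_P(1)$. Expand $R_{ii}$ over closed walks and split each walk at its visits to $i$. This gives $R_{ii}=D_i(I-\hat\Gamma D_i)^{-1}$, where
$$\hat\Gamma=M_{ii}I+\sum_{j,m\ne i}M_{ij}\hat R_{jm}M_{mi}=Q+o_P(1).$$
Finally, $R_{-i,-i}-\hat R$ has bounded norm and rank at most $2\kappa$. The average norm of its diagonal blocks is therefore $O_P(\sqrt{\kappa/N})$. ∎

## C PROOF OF THEOREM 1: UPPER BOUND

Let $[a]$ denote $a$ clipped to $[-1,1]$, and define the rewards
$$\Lambda_1(a)=\tfrac12(1+[a]),\qquad\Lambda_2(a)=2[a]-[a]^2.$$
In the scalar channel, the largest values of $\mathbb E\Lambda_l(y\varphi(o))$ over all $\varphi$ are $V_1(s)=\Phi(\sqrt s)$ and $V_2(s)=F(s)$. Both are increasing and concave. Since $\mathbf 1\{a\ge1\}\le\Lambda_1(a)$, it suffices to bound $\mathbb E\Lambda_1(y_ih_i^L)$.

The network is a causal system with $M=\tilde A$, $z_j=(z_j^1,\dots,z_j^L)$, $u_j=(h_j^0,\dots,h_j^{L-1})$ and $\kappa=kL$. Convolve the maps, in their $z$ arguments, with $\mathcal N(0,\sigma^2I/\kappa)$. This changes them by at most $B\sigma$ and bounds their second derivatives by $B\sqrt\kappa/\sigma$. By stability, the expected reward changes by $O(\sigma)+o(1)$. We may therefore assume that Lemma 6 applies, conditionally on $(y,X,\mu)$.

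Let $\mathcal C$ be generated by $i$, $\mu$, the labels and features of the other nodes, and the edges among them. Then $\Gamma_i=\Gamma+o_P(1)$, where $\Gamma=\frac\rho n\sum_jR'_{jj}$ is $\mathcal C$-measurable.

**Step 1: the echo has odd lag.** Call $t-s$ the *lag* of block $(t,s)$ of a $\kappa\times\kappa$ matrix. We claim that, for a GCN, all blocks of $\Gamma$ with even lag are $o_P(1)$. Blocks with lag at most zero vanish by causality.

Suppose that the claim holds for even lags below an even number $\ell$. In a GCN, $D_i$ has only blocks of lag one. A product $D_i\Gamma D_i\cdots\Gamma D_i$ that uses only odd-lag blocks of $\Gamma$ has an odd number of factors, each of odd lag, so its lag is odd. Every contribution of lag $\ell$ therefore contains a block of $\Gamma$ with even lag at most $\ell-2$.

By Lemma 6(c), the lag-$\ell$ blocks of $R_{ii}$ are $o_P(1)$. They are whp bounded and $i$ is uniform, so their average norm over all nodes is $o_P(1)$. The second part of Lemma 6(c) transfers this to $\Gamma$, proving the claim.

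Now define a set of layers $\mathcal T_t$ in each of the three cases:

- $\mathcal T_t=\{t\}$ for a GCN with $\rho=0$;
- $\mathcal T_t=\{0\le s\le t:\ s\equiv t \bmod 2\}$ for a GCN with $\rho>0$;
- $\mathcal T_t=\{0,\dots,t\}$ with skip connections.

In all cases, $0\in\mathcal T_t$ exactly when $t\in\mathcal R$, and $\{s-1:s\in\mathcal T_t,\ s\ge1\}=\mathcal T_{t-1}$.

Put $w_j^t=(h_j^s)_{s\in\mathcal T_t}$. Drop the negligible blocks of $\Gamma$ from Lemma 6(b), and solve the remaining equation layer by layer. This gives
$$w_i^t=\Psi\Big(\mathbf 1\{t\in\mathcal R\}\,h_i^0,\ \sum_{j\ne i}\tilde A_{ij}\,w_j'^{\,t-1}\Big)+o_P(1),\tag{5}$$
where $\Psi$ is $\mathcal C$-measurable and whp $C$-Lipschitz. For $t=0$ the second argument is absent.

**Step 2: induction on the layer.** We show that, for all $\mathcal C$-measurable real functions $\varphi$ with bounded Lipschitz constants,
$$\limsup_n\mathbb E\Lambda_l\big(y_i\varphi(w_i^t)\big)\le V_l(s_t),\qquad l=1,2.\tag{6}$$
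The case $t=L$, $l=1$ is the desired bound. Given $\mathcal C$, the label $y_i$ is uniform, and the two arguments of $\Psi$ are independent given $y_i$. We fix $\varepsilon>0$ and simplify them in turn.

*The feature argument.* Round $h_i^0$ to an $\varepsilon$-net of the ball of radius $1/\varepsilon$, and send points outside the ball to zero. The resulting variable $U$ has entropy $O(k\log(1/\varepsilon))$, and the expected reward changes by $O(\varepsilon)$. Conditionally on $y_i$, apply (A3) to coordinates $2,\dots,p$:
$$I(\mu;U\mid y_i)\le\frac{\gamma_1}{p}H(U)\to0.$$
By Pinsker's inequality, we may replace the law of $U$ given $(y_i,\mu)$ by its law given $y_i$, at cost $o(1)$. Under that law, coordinates $2,\dots,p$ of $x_i$ are independent of $(y_i,\bar x_i)$. So $U$ is a randomised function of a Gaussian observation with SNR $\gamma_0$. This already proves (6) for $t=0$.

*The graph argument.* Let $t\ge1$ and abbreviate $w'_j=w_j'^{\,t-1}$. Define
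$$\hat m=\frac1n\sum_{j\ne i}y_jw'_j,\quad\hat C=\frac1n\sum_{j\ne i}w'_jw_j'^{\top},\quad v=(\hat C+\varepsilon I)^{-1}\hat m,\quad\hat q=v^\top\hat Cv+\varepsilon\|v\|^2.$$
Since $2a-a^2\le\Lambda_2(a)$, we have
$$\hat q=2v^\top\hat m-v^\top\hat Cv-\varepsilon\|v\|^2\le\frac1n\sum_{j\ne i}\Lambda_2(y_jv^\top w'_j)\le1.\tag{7}$$
In particular, $\|v\|\le\varepsilon^{-1/2}$.

The same definitions and inequality apply to the full system. By Lemma 6(a), its versions of $\hat m,\hat C,v,\hat q$ differ from those above by $o_P(1)$. Take expectations in the full version of (7), use that $i$ is uniform, and apply (6) at layer $t-1$. This gives
$$\mathbb E\hat q\le\mathbb E\Lambda_2(y_iv^\top w_i^{t-1})+o(1)\le F(s_{t-1})+o(1).\tag{8}$$

Next, given $(\mathcal C,y_i)$, we replace $\sum_j\tilde A_{ij}w'_j$ by $\lambda y_i\hat m+\hat C^{1/2}G$. To justify this, smooth a Lipschitz test function at scale $\sigma/\sqrt\kappa$. The error is $O(\sigma)$ and the third derivative is $O(\kappa/\sigma^2)$. Replacing the entries one at a time by Gaussians with the same mean and variance then costs at most
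$$\frac{C\kappa}{\sigma^2\sqrt d}\cdot\frac1n\sum_j\|w'_j\|^3=o_P(1).$$
Changing the variances to exactly $1/n$ costs $o_P(1)$. Letting $\sigma\to0$ justifies the replacement.

Finally, $\hat m=\hat Cv+\varepsilon v$, so replacing $\hat m$ by $\hat Cv$ costs $O(\sqrt\varepsilon)$. The vector $\lambda y_i\hat Cv+\hat C^{1/2}G$ is a Gaussian observation of $y_i$ with SNR $\lambda^2v^\top\hat Cv\le\lambda^2\hat q$.

Combining the two arguments, the expected reward is at most
$$\mathbb E\,V_l\big(\gamma_0\mathbf 1\{t\in\mathcal R\}+\lambda^2\hat q\big)+O(\sqrt\varepsilon)+o(1).$$
Jensen's inequality and (8) give (6) on letting $n\to\infty$ and then $\varepsilon\to0$. ∎

## D TWO LEMMAS FOR THE CONSTRUCTIONS

### D.1 State Evolution

Fix bounded functions $\Theta_t$ with bounded first and second derivatives, and fix constants $\alpha_{ts}$. Applying $\Theta_t$ row by row, define
$$\begin{aligned}
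m^t&=\Theta_t(\bar x,a^0,e^0,\dots,a^{t-1},e^{t-1}),& a^t&=\tilde Am^t-\rho\sum_{s<t}\mathbb E[\partial_{a^s}\Theta_t]\,m^s,\\
v^t&=X_\circ^\top m^t-\frac1c\sum_{s<t}\mathbb E[\partial_{e^s}\Theta_t]\,\hat v^s,&\hat v^t&=\sum_{s\le t}\alpha_{ts}v^s,\\
e^t&=X_\circ\hat v^t-\sum_{s\le t}\alpha_{ts}m^s .
\end{aligned}\tag{9}$$
The expectations refer to scalar variables, defined recursively as follows. Let $\mathsf y$ be a uniform sign and $\bar{\mathsf x}=\sqrt{\gamma_0}\,\mathsf y+G$. Put
$$\mathsf m^t=\Theta_t(\bar{\mathsf x},\mathsf a^0,\dots,\mathsf e^{t-1}),\qquad\tilde{\mathsf m}^t=\sum_{s\le t}\alpha_{ts}\mathsf m^s.$$
Given $\mathsf y$, the variable $\bar{\mathsf x}$ and the sequences $(\mathsf a^t)$ and $(\mathsf e^t)$ are independent and Gaussian, with
$$\begin{aligned}
\mathbb E[\mathsf a^t|\mathsf y]&=\lambda\mathsf y\,\mathbb E[\mathsf y\mathsf m^t],&\mathrm{Cov}(\mathsf a^t,\mathsf a^s|\mathsf y)&=\mathbb E[\mathsf m^t\mathsf m^s],\\
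\mathbb E[\mathsf e^t|\mathsf y]&=\tfrac{\gamma_1}c\,\mathsf y\,\mathbb E[\mathsf y\tilde{\mathsf m}^t],&\mathrm{Cov}(\mathsf e^t,\mathsf e^s|\mathsf y)&=\tfrac1c\mathbb E[\tilde{\mathsf m}^t\tilde{\mathsf m}^s]+\tfrac{\gamma_1}{c^2}\mathbb E[\mathsf y\tilde{\mathsf m}^t]\,\mathbb E[\mathsf y\tilde{\mathsf m}^s].
\end{aligned}\tag{10}$$

**Lemma 7.** *For any fixed number of steps, the empirical law of the rows of $(y,\bar x,a^0,e^0,\dots)$ converges in probability to the law of the scalar variables. Its fourth moments are $O_P(1)$.*

This is a standard type of AMP result. We derive it from Lemma 6 in order to cover our graphs.

*Proof.* Condition on $(y,\bar x,\mu)$, and take
$$M=\begin{pmatrix}\tilde A&X_\circ\\X_\circ^\top&0\end{pmatrix}.$$
The weights $\omega_j$ are constant at graph nodes and equal to $\sqrt p\,|\mu_j|$ at feature nodes.

Give each step $t$ two scalar blocks. In them, a graph node has outputs $(m^t,0)$ and *corrected inputs* $(a^t,e^t)$. A feature node has outputs $(0,\hat v^t)$ and corrected inputs $(v^t,0)$. The map $\chi_j$ from the corrected inputs $\hat z_j$ to the outputs is causal.

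Let $\bar R_1$ and $\bar R_2$ be the expected Jacobians of $\chi_j$ for graph and feature nodes. Then (9) reads $z_j=\hat z_j+\bar\Gamma\chi_j(\hat z_j)$, where $\bar\Gamma=\rho\bar R_1+\bar R_2$ at graph nodes and $\bar\Gamma=\bar R_1/c$ at feature nodes. Inverting this triangular relation gives a system to which Lemma 6 applies, and the chain rule gives
$$D_j(I-\bar\Gamma D_j)^{-1}=D\chi_j(\hat z_j).\tag{11}$$
The moment bound follows from Lemma 6(a).

We also track the feature nodes. Their claimed limit is that $\sqrt p\,\mu_j\sim\mathcal N(0,\gamma_1)$ and, given this variable, the $v_j^t$ are Gaussian with means $\sqrt p\,\mu_j\mathbb E[\mathsf y\mathsf m^t]/c$ and covariances $\mathbb E[\mathsf m^t\mathsf m^s]/c$.

We prove two statements by induction on $l$: the empirical laws converge for the first $l$ blocks, and the first $l$ rows of $\Gamma_i-\bar\Gamma$ are $o_P(1)$. For $l=0$ this is the law of large numbers.

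Row $l+1$ of $D_i(I-\Gamma_iD_i)^{-1}$ involves only the first $l$ rows of $\Gamma_i$. By Lemma 6(c) and (11), row $l+1$ of $R_{ii}$ therefore equals that of $D\chi_i(\hat z_i)$ up to $o_P(1)$. The latter is a bounded continuous function of variables already controlled. Averaging over nodes shows that row $l+1$ of $\Gamma_i-\bar\Gamma$ is $o_P(1)$.

Lemma 6(b) now gives $\hat z_i=g_i+o_P(1)$ in the first $l+1$ blocks. Condition on the deleted system and on $y_i$, or on $\mu_i$ for a feature node. These blocks of $g_i$ are sums of independent terms satisfying Lyapunov's condition. Their means and covariances are empirical moments of outputs that depend only on the first $l$ blocks. By induction and Lemma 6(a), these moments converge to the claimed values.

Hence, for a bounded Lipschitz statistic $\varphi_i$ of node $i$, its conditional mean given the deleted system tends to the claimed value $\varphi_\infty$. Let $\bar\varphi$ and $\bar\varphi'$ be its averages over the nodes of one type in the full and deleted systems, and take $i$ of that type. They differ by $o_P(1)$, so
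$$\mathbb E(\bar\varphi-\varphi_\infty)^2=\mathbb E\big[(\varphi_i-\varphi_\infty)(\bar\varphi'-\varphi_\infty)\big]+o(1)\to0.$$
This completes the induction. ∎

### D.2 Memory without Skip Connections

Let $\mathcal E$ be generated by $y,\mu,A,\bar x$ and $X_\circ$, so that it omits only the noise in $\zeta$. Call an $\mathcal E$-measurable matrix $W$ *flat* if $\|W\|\le C$ whp and $\max_{ij}|W_{ij}|=o_P(1)$. We consider two situations, in which $W$ is flat and $\nu\ne0$ and $\beta'$ are constants:

- $r=1$, $S_0=\nu I+W$ and $S=S_0+\beta'\zeta\zeta^\top/p$;
- $r=2$, $\beta'=0$ and $S=S_0=\tilde A$ with $\rho>0$. Here $S^2=\nu I+W$ with $\nu=\rho$, by (A2).

**Lemma 8.** *Let $w^0,\dots,w^L$ be $\mathcal E$-measurable arrays with fixed numbers of columns and empirical fourth moments $O_P(1)$. Write $m^t$ for the first column of $w^t$. Suppose that, for fixed Lipschitz maps applied row by row,*
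$$w^{-1}=0,\qquad w^0=\varphi_0(\bar x),\qquad w^t=\varphi_t(w^{t-r},S_0m^{t-1})+o_P(\sqrt n).$$
*Then for each $\varepsilon>0$ there is a GCN with operator $S$ and fixed width, satisfying Assumption 4, such that*
$$\limsup_n\mathbb P\big(\|h^L-m^L\|>\varepsilon\sqrt n\big)\le\varepsilon.$$

*Proof.* Clip the outputs of the maps $\varphi_t$ at a level $T$, and run the recursion exactly. By stability and the moment bound, this changes the arrays by $O_P(\sqrt n/T)+o_P(\sqrt n)$. We may therefore assume that the maps are bounded and the recursion is exact. Since $m^t$ is bounded and $\mathcal E$-measurable, $\zeta^\top m^t=O_P(\sqrt n)$, and so $Sm^t=S_0m^t+o_P(\sqrt n)$.

*Encoding.* Divide $\mathbb R$ into $J$ intervals of equal standard Gaussian measure. At layer $t$, let $\eta=\zeta$ if $r$ divides $t$, and $\eta=\tilde A\zeta$ otherwise. Let $\tau_j$ be the index of the interval containing $\eta_j$. With $\mathbf e_1,\dots,\mathbf e_J$ the standard basis, define the code $U^t$ by
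$$U^t_j=\mathbf e_{\tau_j}\otimes(1,w_j^t).$$
Given $\mathcal E$, the vector $\eta$ is Gaussian. By (A2), its means tend to $0$ and its variances to $1$, uniformly, and its covariance has bounded norm. So whp (A4) applies and $\mathbb P(\tau_j=a\mid\mathcal E)\le2/J$ for all $j$ and $a$. From now on, constants do not depend on $J$, and $n\to\infty$ with $J$ fixed.

*Decoding.* Write $U=U^t$ and $S^rU=\nu U+\Delta+\Delta'$, where
$$\Delta=W(U-\mathbb E[U|\mathcal E]),\qquad\Delta'=W\,\mathbb E[U|\mathcal E]+\beta'\zeta\zeta^\top U/p.$$
We have $\|\mathbb E[U|\mathcal E]\|_F^2\le Cn/J$. For $r=1$, each interval whp contains at most $3n/J$ of the $\eta_j$, so Cauchy–Schwarz gives $\|\zeta^\top U\|^2\le C\|\zeta\|^2n/J$. Hence $\|\Delta'\|_F^2\le Cn/J$ whp.

Given $\mathcal E$, an entry of $\Delta$ is a sum $\sum_jY_j(\eta_j)$ of centred terms, with $\sum_j\mathbb EY_j^2\le C/J$ and $\max_j|Y_j|=o_P(1)$. By (A4), and since $e^a\le1+a+a^2$ for $|a|\le1$, whp
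$$\mathbb E\Big[e^{\pm\sqrt J\sum_jY_j}\,\Big|\,\mathcal E\Big]\le\exp\Big(C_0J\sum_j\mathbb EY_j^2\Big)\le C.$$
So each entry of $\Delta$ has conditional fourth moment at most $C/J^2$.

Let $\mathrm{soft}(a)=\mathrm{ReLU}(a-\theta)-\mathrm{ReLU}(-a-\theta)$, with $\theta=J^{-1/4}$. Entry by entry,
$$|\mathrm{soft}(\nu U+\Delta+\Delta')-\nu U|\le2\theta\,\mathbf 1\{U\ne0\}+\Delta^2/\theta+|\Delta'|.$$
The array $U$ has $O(nJ)$ entries, of which $O(n)$ are nonzero. Summing squares gives
$$\|\nu^{-1}\mathrm{soft}(S^rU^t)-U^t\|_F^2=O_P(nJ^{-1/2}).\tag{12}$$

*The network.* Layer $t$ aims to emit $(m^t,U^t)$. For $r=2$ it also passes on the received array $SU^{t-1}$ unchanged. Thus a layer $t\ge r$ ideally receives $Sm^{t-1}$ and $S^rU^{t-r}$. It decodes the latter as in (12), and then applies
$$\big(\mathbf e_a\otimes(1,w),\,z\big)\longmapsto\big(\varphi_t(w,z)_1,\ \mathbf e_a\otimes(1,\varphi_t(w,z))\big).$$
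Codewords with different $a$ are at distance at least $\sqrt2$, and $\varphi_t$ is bounded. This map therefore has a Lipschitz constant independent of $J$. By Kirszbraun's theorem, it extends to the whole space with the same constant.

The map $f_0$ produces $(m^0,U^0)$ exactly, and for $r=2$ it also emits $\zeta$. In that case, layer 1 reads its interval from $\tilde A\zeta$. It uses a Lipschitz partition of unity that agrees with the interval indicators outside a set of Gaussian measure $1/J$. This introduces a squared error $O_P(n/J)$. The input of layer 1 is exact, so its large Lipschitz constant amplifies no error.

All later layers have Lipschitz constants independent of $J$. By (12) and induction, $\|h^L-m^L\|^2=O_P(nJ^{-1/2})$. Taking $J$ large proves the lemma. ∎

## E PROOF OF THEOREM 1: LOWER BOUND

In (9), take $\alpha_{ts}=0$ and
$$m^t=\tanh\big(\lambda a^{t-1}+\mathbf 1\{t\in\mathcal R\}\sqrt{\gamma_0}\,\bar x\big),\qquad a^{-1}=0.$$
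By (10), (A1) and induction, the scalar version of the argument has the law of $s_t\mathsf y+\sqrt{s_t}\,G$, with $s_t$ given by (2). With $m^{-1}=0$, the iteration for $t\ge1$ reads
$$m^t=\tanh\Big(\lambda\tilde Am^{t-1}-\rho\lambda^2\big(1-F(s_{t-1})\big)m^{t-2}+\mathbf 1\{t\in\mathcal R\}\sqrt{\gamma_0}\,\bar x\Big).\tag{13}$$

With skip connections, (13) is already an admissible network. For $\rho=0$ and $\mathcal R=\{0\}$, it is a GCN of width one. For $\rho>0$ and even $\mathcal R$, apply Lemma 8 with $r=2$ and $w^t=(m^t,\mathbf 1\{t\text{ even}\}\bar x)$.

It remains to obtain the margin. For any $\delta>0$,
$$\mathbb P(y_ih_i^L/\delta\ge1)\ge\mathbb P(y_im_i^L\ge2\delta)-\mathbb P(|h_i^L-m_i^L|>\delta).\tag{14}$$
If $s_L>0$, Lemma 7 shows that the first term on the right tends to $\Phi(\sqrt{s_L})$ as $n\to\infty$ and then $\delta\to0$. For each $\delta$, the second term can be made arbitrarily small. If $s_L=0$, the constant output $1$ has accuracy $1/2$. ∎

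## F PROOF OF THEOREM 3(a)

**An iteration that uses only one operator.** In (9), choose the constants $\alpha_{ts}$ so that $\hat v^t=bX_\circ^\top m^t$. In terms of the scalar variables, this means
$$\tilde{\mathsf m}^t=b\,\mathsf m^t+\frac bc\sum_{s<t}\mathbb E[\partial_{e^s}\Theta_t]\,\tilde{\mathsf m}^s.\tag{15}$$
Then $o^t=\lambda a^t+e^t$ equals $(\lambda\tilde A+bX_\circ X_\circ^\top)m^t$ minus a fixed linear combination of $m^0,\dots,m^t$. We choose $\Theta_t$ so that
$$\mathsf m^t=\mathbb E[\mathsf y\mid\bar{\mathsf x},\mathsf o^0,\dots,\mathsf o^{t-1}].$$

To describe this choice, equip pairs of square-integrable scalar variables with the inner product
$$\langle(U,\tilde U),(V,\tilde V)\rangle=\lambda^2\mathbb E[UV]+\frac1c\mathbb E[\tilde U\tilde V]+\frac{\gamma_1}{c^2}\mathbb E[\mathsf y\tilde U]\,\mathbb E[\mathsf y\tilde V],$$
identifying pairs at distance zero. Put $P_t=(\mathsf m^t,\tilde{\mathsf m}^t)$ and $Y=(\mathsf y,b\mathsf y)$. Since $b/c+\gamma_1b/c^2=\gamma_1/c$, we have
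$$\langle(U,\tilde U),Y\rangle=\lambda^2\mathbb E[\mathsf yU]+\frac{\gamma_1}c\mathbb E[\mathsf y\tilde U].\tag{16}$$
By (10), given $\mathsf y$ the variables $\mathsf o^t$ have means $\mathsf y\langle P_t,Y\rangle$ and covariances $\langle P_t,P_s\rangle$.

Let $Y_t=\sum_{s<t}\theta_{ts}P_s=(U_t,\tilde U_t)$ be the orthogonal projection of $Y$ onto the span of $P_0,\dots,P_{t-1}$. Bayes' rule gives
$$\mathsf m^t=\tanh\Big(\sqrt{\gamma_0}\,\bar{\mathsf x}+\sum_{s<t}\theta_{ts}\mathsf o^s\Big),$$
with total SNR $\hat s_t=\gamma_0+\|Y_t\|^2$. So $\Theta_t$ is admissible in Lemma 7, and $\mathbb E[\partial_{e^s}\Theta_t]=(1-F(\hat s_t))\theta_{ts}$. Equation (15) becomes
$$P_t=\Big(\mathsf m^t,\ b\,\mathsf m^t+\frac bc\big(1-F(\hat s_t)\big)\tilde U_t\Big).\tag{17}$$

**The limit.** The bounded martingale $\mathsf m^t$ converges in $L^2$ to the posterior mean $\mathsf m$ given $\bar{\mathsf x}$ and all the $\mathsf o^t$. The projections $Y_t$ converge to the projection $Y_\infty=(U_\infty,\tilde U_\infty)$ of $Y$ onto the closed span $\mathcal V$ of all the $P_t$. Put
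$$\hat s=\gamma_0+\|Y_\infty\|^2,\qquad q=\mathbb E\mathsf m^2=F(\hat s),\qquad\vartheta=\frac{b(1-q)}c<1.$$
Taking the limit in (17) shows that $P=(\mathsf m,\,b\mathsf m+\vartheta\tilde U_\infty)$ lies in $\mathcal V$.

Now define
$$\alpha=\frac b{1-\vartheta}=\frac{c\gamma_1}{c+\gamma_1q},\qquad Y^*=(\mathsf m,\alpha\mathsf m).$$
Both components of $P_t$ are functions of the observations, so their correlations with $\mathsf y$ and with $\mathsf m$ agree. Moreover, $\alpha/c+\gamma_1\alpha q/c^2=\gamma_1/c$. Comparing with (16) gives $\langle P_t,Y^*\rangle=\langle P_t,Y\rangle$ for all $t$. Hence $Y_\infty$ is also the point of $\mathcal V$ closest to $Y^*$.

Since $b-\alpha=-\vartheta\alpha$, we have $P-Y^*=\vartheta\,(0,\ \tilde U_\infty-\alpha\mathsf m)$. Therefore
$$\|Y_\infty-Y^*\|\le\|P-Y^*\|\le\vartheta\,\|Y_\infty-Y^*\|,$$
which forces $Y_\infty=Y^*$. Thus
$$\hat s=\gamma_0+\|Y^*\|^2=\gamma_0+\lambda^2q+\frac{\gamma_1\alpha q}c=\gamma_0+\psi(F(\hat s)).$$
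By uniqueness of the fixed point, $\hat s_t\to s_*$.

**The network.** Write $S_*=S_0+b\zeta\zeta^\top/p$. By (A2), $S_0-bI$ is flat. By Lemma 7,
$$S_0m^t=(\lambda\tilde A+bX_\circ X_\circ^\top)m^t+\frac bc\,\mathbb E[\bar{\mathsf x}\mathsf m^t]\,\bar x+o_P(\sqrt n).$$
Hence the states $w^t=(m^t,\bar x,o^0,\dots,o^{t-1})$ satisfy the hypotheses of Lemma 8, with $r=1$ and $\nu=b$. By (14), $\mathrm{Acc}_L(S_*)\ge\Phi(\sqrt{\hat s_L})$. Letting $L\to\infty$ proves the claim. ∎

## G PROOF OF THEOREM 3(b)

Call each entry $A_{ij}$ with $i<j$, and each of the columns $2,\dots,p$ of $\sqrt p\,X$, an *item*. The items are independent given $y$. Let the data $\mathcal D$ consist of $\sqrt r\,y+G$ and of a random set of items, each revealed independently with probability $\theta$. The pair $(A,X)$ corresponds to $(\theta,r)=(1,\gamma_0)$. Put
$$I_n(\theta,r)=\tfrac1nI(y;\mathcal D),\qquad Q_n(\theta,r)=\tfrac1n\mathbb E\big\|\mathbb E[y|\mathcal D]\big\|^2.$$
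For $r>0$, let $q=q(\theta,r)$ solve $q=F(r+\theta\psi(q))$. By (A1), this solution is unique and smooth.

For $\theta>0$, set the hidden entries of $\tilde A$ to zero and divide by $\sqrt\theta$. The result has the moment and norm properties used in Lemma 7, with $\lambda$ replaced by $\lambda\sqrt\theta$. The revealed columns correspond to the parameters $(\theta c,\theta\gamma_1)$. These changes replace $\psi$ by $\theta\psi$.

Run the iteration of Section F for a slowly growing number of steps. It gives a $\mathcal D$-measurable $m\in[-1,1]^n$ such that $y^\top m/n$ and $\|m\|^2/n$ both tend to $q$ in probability. In particular,
$$\liminf_nQ_n\ge q.\tag{18}$$

**The derivative in $\theta$.** We have $\partial_\theta I_n=\frac1n\sum_OI(y;O\mid\mathcal D_{-O})$, where $O$ ranges over items and $\mathcal D_{-O}$ is the data with $O$ hidden. Each term is at most the expected Kullback–Leibler divergence from the law of $O$ given $y$ to any law determined by $\mathcal D_{-O}$. We choose the law obtained by substituting $m(\mathcal D_{-O})$ for $y$.

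For $O=A_{ij}$, the divergence is
$$(1+o(1))\frac{\lambda^2}{2n}(y_iy_j-m_im_j)^2.$$
For $\theta\in(0,1)$, the sum of these expectations equals $(1-\theta)^{-1}$ times the expected sum over the hidden pairs, with $m=m(\mathcal D)$. By (A2), the indicator matrix of the hidden pairs differs from its mean by $O_P(\sqrt n)$ in norm. Since $(y_iy_j-m_im_j)^2=1-2y_im_i\,y_jm_j+m_i^2m_j^2$, we may replace that matrix by its mean. The edges therefore contribute at most $\lambda^2(1-q^2)/4+o(1)$ to $\partial_\theta I_n$.

A column has law $\mathcal N(0,I+\gamma_1yy^\top/p)$ given $y$. With $g=\gamma_1/c$, its divergence to $\mathcal N(0,I+\gamma_1mm^\top/p)$ tends to
$$\frac12\Big[g(1-q)-\log\frac{1+g}{1+gq}\Big]=\frac1{2c}\int_q^1\frac{\gamma_1^2u}{c+\gamma_1u}\,du.$$
There are $(c+o(1))n$ columns. Adding the two contributions gives
$$\limsup_n\partial_\theta I_n\le\frac12\int_q^1\psi(u)\,du.\tag{19}$$
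The choice $m=0$ shows that $\partial_\theta I_n$ is uniformly bounded.

**Integration.** Let $\iota(s)$ be the mutual information of the scalar channel, so that $\iota'=(1-F)/2$. Define
$$\mathcal I(\theta,r)=\iota\big(r+\theta\psi(q)\big)-\frac\theta2(1-q)\psi(q)+\frac\theta2\int_q^1\psi(u)\,du.$$
The partial derivative in $q$ of the right side vanishes at $q(\theta,r)$. Therefore
$$\partial_\theta\mathcal I=\frac12\int_q^1\psi(u)\,du,\qquad\partial_r\mathcal I=\frac{1-q}2.$$
Also $\mathcal I(0,r)=\iota(r)=I_n(0,r)$. Integrating (19) gives $\limsup_nI_n(1,\gamma_0)\le\mathcal I(1,\gamma_0)$.

Now fix $\theta=1$. Both $I_n$ and $\mathcal I$ tend to $\log2$ as $r\to\infty$, and $\partial_rI_n=(1-Q_n)/2$ by (A1). It follows that
$$\limsup_n\int_{\gamma_0}^\infty(Q_n-q)\,dr\le0.$$
The negative part of $Q_n-q$ tends to zero by (18), and it is dominated by the integrable function $1-F(r)$. Hence $Q_n-q\to0$ in $L^1(dr)$. Since $Q_n$ is nondecreasing in $r$ and $q$ is continuous,
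$$\limsup_nQ_n(1,\gamma_0)\le q(1,\gamma_0)=F(s_*).$$

**Accuracy.** Let $\bar y=\mathbb E[y|A,X]$, and let $m^t$ be the iterate of Section F. By Pythagoras,
$$\frac1n\mathbb E\|m^t-\bar y\|^2=\frac1n\mathbb E\|m^t-y\|^2-\big(1-Q_n(1,\gamma_0)\big)\le F(s_*)-F(\hat s_t)+o(1).$$
The best accuracy of any estimator is $\frac12+\frac1{2n}\sum_i\mathbb E|\bar y_i|$. Since $\frac12+\frac12\mathbb E|\mathsf m^t|=\Phi(\sqrt{\hat s_t})$, this is at most
$$\Phi(\sqrt{\hat s_t})+\tfrac12\sqrt{F(s_*)-F(\hat s_t)}+o(1).$$
Letting $t\to\infty$ completes the proof. ∎

## H PROOF OF THEOREM 5

(a) Take $S_0=\tilde A+\beta(K-\zeta\zeta^\top/p)$, so that $S_0-\beta I$ is flat. Apply Lemma 8 with $r=1$ to the constant states $w^t=\tanh(\sqrt{\gamma_0}\,\bar x)$, and conclude by (14).

(b) We first show that $\|K\circ A-I\|=o_P(1)$. The diagonal tends uniformly to $1$ by (A2). Let $K'$ be the off-diagonal part of $K$. Given $(X,y)$, the mean of $K'\circ A$ is
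$$\pi K'+\frac{\lambda\sqrt d}n\,\mathrm{diag}(y)\,K'\,\mathrm{diag}(y),$$
which has norm $o_P(1)$ because $\pi\to0$. For the fluctuation, apply (A2) to each triangle, with $\sigma^2=O_P(\pi)$ and $\sigma_*=O_P(\log n/\sqrt n)$. Its norm is also $o_P(1)$.

By stability, and because the output can be rescaled, we may therefore replace the operator by $\tilde A+\beta I$. A GCN with this operator is a network with skip connections on $\tilde A$, so Theorem 1 gives the upper bound.

Conversely, take the iteration (13) with $\mathcal R=\{0,1,2,\dots\}$. Since $\tilde Am^{t-1}=(\tilde A+\beta I)m^{t-1}-\beta m^{t-1}$, Lemma 8 applies with $r=1$, $\nu=\beta$, $W=\tilde A$ and $w^t=(m^t,m^{t-1},\bar x)$. Inequality (14) gives the matching lower bound. ∎
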